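# Exact Sampling in Log-linear Models with an Optimal Number of Maximum Inner Product Searches

Claude

*Autonomous unpublished manuscript*

## Abstract

The lazy Gumbel method draws an exact sample from a log-linear model on $n$ states by examining $O(\sqrt n)$ states with the help of a Maximum Inner Product Search (MIPS) structure. We reduce this to $O(\log n/\log\log n)$ expected searches, each returning a single state. The searches run on a fixed family of subsets of total size $O(n\log^3 n)$. One family serves all features and all parameters, including parameters chosen with knowledge of the family. The samples are exact and independent even when the searches are approximate. We also prove that the bound is optimal: on any family of total size $n\,\mathrm{polylog}\,n$, drawing $s\le n^{1/4}$ exact samples from one distribution requires $\Omega(s\log n/\log\log n)$ retrieved states.

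## 1 INTRODUCTION

A log-linear model gives each of $n$ states a probability proportional to the exponential of an inner product between its features and a parameter vector. In many applications the features stay fixed while the parameters change. One can then preprocess the features and hope to sample without scoring every state.

Mussmann, Levy and Ermon (2017) showed how to do this with MIPS as a black box. Given the $k$ best states, their algorithm returns an exact sample after scoring at most $n/k$ other states in expectation, for a total of $O(\sqrt n)$. The guarantee holds for every vector of scores. To our knowledge, it has remained the best black-box bound for exact sampling.

For *estimating* sums, it is known to help to build search structures on random subsets as well (Mussmann et al., 2026; see also Zharkov et al., 2026). Exact sampling raises two further difficulties. First, the subsets are frozen, so a state can be outranked in every large subset that contains it. Second, a few searches cannot certify an upper bound on the remaining scores, and rejection sampling with a wrong bound is biased.

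We handle the first difficulty with a local contest among the states of a subset, which every sufficiently heavy state wins with constant probability. We handle the second with a test whose probability of passing shrinks faster than the damage done by a wrong bound.

Our contributions are the following.

- We give an exact sampler that makes $O(\log n/\log\log n)$ expected top-1 calls on a fixed family of total size $O(n\log^3 n)$, for every vector of scores (Theorems 3.1 and 3.2). An additive search error $c$ multiplies the cost by $e^{5c}$ and does not affect exactness.
- We prove a matching lower bound per sample, which persists when many samples are drawn from the same distribution (Theorem 4.1).
- We show that the additional subsets are necessary. With a single search structure, $\Omega(\sqrt n)$ states must be examined (Theorem 4.3).

The work is theoretical. The constants are large, and we report no experiments.

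## 2 BACKGROUND

### 2.1 LOG-LINEAR MODELS

State $i\in[n]$ has score $y_i=\theta\cdot\phi(x_i)$ and weight $w_i=e^{y_i}$. The goal is to return $i$ with probability $w_i/Z$, where $Z=\sum_i w_i$. We allow any $y\in\mathbb R^n$ and take $n$ sufficiently large. Write

$$N(t)=|\{i:w_i>t\}|,\qquad\text{so that}\qquad Z=\int_0^\infty N(t)\,dt .$$

As in the Gumbel method, we assume real arithmetic and uniform random reals.

### 2.2 BERNOULLI FACTORIES

A $p$-coin is a procedure whose independent runs show heads with probability $p$. The value of $p$ need not be known.

**Proposition 2.1** (Huber, 2016). *Let $C>1$ and $\epsilon>0$ be known. There is an algorithm that, given any $p$-coin with $Cp\le1-\epsilon$, simulates a $Cp$-coin with at most $9.5\,C/\epsilon$ expected tosses.*

The following consequence is standard (compare Nacu and Peres, 2005; Dughmi et al., 2017).

**Proposition 2.2.** *Given a $p$-coin and a $\sigma$-coin with $\sigma>0$ and $p\le\sigma/4$, one can simulate a $(p/\sigma)$-coin with $O(1/\sigma)$ expected tosses.*

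*Proof.* Repeatedly toss one of the two coins, chosen uniformly, until heads appears. This takes $2/(p+\sigma)$ expected tosses, and the last coin is the $p$-coin with probability $\rho=p/(p+\sigma)\le1/5$. Proposition 2.1 turns this into a $2\rho$-coin. Draw $k\ge1$ with probability $2^{-k}$ and report heads if $k$ tosses of the $2\rho$-coin all show heads. This happens with probability $\sum_{k\ge1}\rho^k=p/\sigma$. ∎

### 2.3 MAXIMUM INNER PRODUCT SEARCH

**Definition 2.1** (Index). An *index* is a family $\mathcal F$ of nonempty subsets of $[n]$, fixed before $y$. Its *size* is $\sum_{A\in\mathcal F}|A|$. For $A\in\mathcal F$, a *call* $\mathrm{Max}(A)$ returns some $i\in A$ with $y_i\ge\max_{j\in A}y_j-c$, together with $w_i$.

Each set in $\mathcal F$ stands for one MIPS structure. The error $c\ge0$ is known, and we put $\kappa=e^c$. Exact search is the case $\kappa=1$. The answer may be any fixed function of $A$ and $y$ that satisfies the definition. This covers a deterministic structure, or a randomized one whose coins have been fixed and whose answers for $y$ are valid.

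Lazy Gumbel sampling uses the index consisting of $[n]$ and the singletons, with top-$k$ access to $[n]$.

## 3 METHOD

### 3.1 THE INDEX

Let $B_0$ be a sufficiently large absolute constant, and set

$$B=\lceil B_0(\log_2 n)^{1/8}\rceil,\qquad L=\lceil\log_B n\rceil,\qquad H=L+6,\qquad D=\lceil20B\ln n\rceil .$$

Then $L=\Theta(\log n/\log\log n)$, $B^7=O(L)$ and $L\le B^8$.

Give every state $i$ a list of $D$ keys, each with $H+L$ digits in base $B$. The first $H$ digits of each key are independent and uniform. The last $L$ digits spell $i-1$.

For each $h\in[D]$, each prefix and each interval of digits, store the set of states whose $h$-th key starts with that prefix followed by a digit in that interval. Empty sets are omitted, and a call on one is taken to return weight $0$. A state lies in at most $D(H+L)B^2$ stored sets, so the index has size $O(n\log^3n)$.

A *bucket of depth $d$*, for $0\le d\le H$, is specified by some $h\in[D]$ and a prefix of length $d$. It contains the states whose $h$-th key has that prefix. There are $DB^d$ buckets of depth $d$, and each state lies in exactly $D$ of them. Every nonempty bucket is a stored set.

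**Definition 3.1** (Good index). The index is *good* if, for every $0\le d\le H$ and every $X\subseteq[n]$:

- **(G1)** If $|X|\ge B^{d+1}$, then at most a $1/B$ fraction of the depth-$d$ buckets miss $X$.
- **(G2)** If $|X|\le B^{d-1}$, then $\sum_b(|b\cap X|-1)^+\le 8D|X|/B$, where $b$ ranges over the depth-$d$ buckets.

These are the usual disperser and lossless expander properties. They do not involve the scores.

**Lemma 3.1.** *The index is good with probability at least $1-1/n$.*

The lemmas of this section are proved in the appendix. From now on we fix a good index, and all probabilities refer to randomness drawn at query time.

### 3.2 SAMPLING

We first outline the sampler. It chooses a threshold $t$ and a depth at which a typical bucket holds few states heavier than $t$. It then extracts one such state from a random bucket. The resulting proposal is biased by an unknown factor, which a final coin toss cancels exactly.

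**Extracting a state.** Returning the heaviest state of the bucket would not work, since $D$ heavier states suffice to hide a given one. The next lemma provides a replacement.

**Lemma 3.2.** *For $t>0$ and $3\le d\le H$ there are a procedure $\mathrm{Pick}(t,d)$ and, for each $i$ with $w_i>t$, a coin $\mathrm{Coin}(i,t,d)$ of some bias $v_i(t,d)$, such that:*

*(a) Pick returns each $i$ with $w_i>t$ with probability $v_i(t,d)/B^d$, and otherwise returns nothing.*

*(b) If $N(t/\kappa^2)\le B^{d-3}$, then $v_i(t,d)\ge1/64$ for every $i$ with $w_i>t$.*

*(c) In all cases, Pick makes $1+O(L\,N(t/\kappa)/B^d)$ expected calls. The expected number of calls of $\mathrm{Coin}(i,t,d)$, summed over $i$, is $O(L\,N(t/\kappa))$.*

**Choosing the depth.** A *probe* at depth $d$ is the weight returned by Max on a uniformly random bucket of that depth. Let $Q_d$ denote the median of $69$ independent probes. Draw $Q_0,\dots,Q_{L-1}$ independently and define the *envelope*

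$$u_\ell=\kappa\max_{\ell\le j<L}Q_j\quad(0\le\ell<L),\qquad u_L=0 .$$

Every depth-$0$ bucket equals $[n]$, so $u_0\ge\max_iw_i$. For $0<t<u_0$ put

$$d(t)=6+\min\{\ell:\kappa^3u_\ell\le t\},\qquad U=\int_0^{u_0}B^{d(t)}\,dt .$$

The envelope may be too low. Its *deficit* $g$ is the least integer $g\ge0$ such that $N(\kappa u_\ell)\le B^{\ell+3+g}$ for all $\ell$. The algorithm does not know $g$. The definitions give

$$N(t/\kappa^2)\le B^{d(t)+g-3}\qquad(0<t<u_0).\tag{1}$$

**Testing the envelope.** Draw fresh independent medians $Q'_2,\dots,Q'_{L+1}$, and report heads if $Q'_{\ell+2}\le u_\ell$ for all $0\le\ell<L$. This coin costs $O(L)$ calls. Let $\pi$ be its bias, given the envelope.

**Lemma 3.3.** *Let $\Phi$ be the number of $j<L$ with $N(\kappa Q_j)>B^{j+1}$.*

*(a) Every envelope satisfies $\pi\le B^{-17g}$, $\;g\le\Phi$ and $Z\le B^gU$.*

*(b) If $\Phi=0$ then $\pi\ge1/2$. Moreover, $\mathbb E[B^\Phi\mathbf 1\{\Phi\ge1\}]\le2B^{-8}$.*

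*(c) $\mathbb E[U]\le32\kappa^4B^7Z$.*

**The proposal.** Draw $t$ with density $B^{d(t)}/U$ on $(0,u_0)$, and draw $k\ge0$ with probability $2^{-k-1}$. Run $\mathrm{Pick}(t,d')$ with $d'=\min\{d(t)+k,H\}$. By Lemma 3.2(a),

$$\Pr[\text{the proposal is }i]=\frac{w_i\sigma_i}{U},\qquad \sigma_i=\frac1{w_i}\int_0^{w_i}\mathbb E_k\!\left[B^{d(t)-d'}v_i(t,d')\right]dt .\tag{2}$$

A $\sigma_i$-coin is available. Draw $t$ uniformly from $(0,w_i)$ and $k$ as before. Report heads if both $\mathrm{Coin}(i,t,d')$ and a coin of the known bias $B^{d(t)-d'}$ show heads.

> **Algorithm 1: Exact Sampling from Top-1 Calls**
>
> **Input:** a good index, access to Max, and $\kappa$.
>
> Repeat the following *epoch* with fresh randomness.
>
> 1. Draw an envelope.
> 2. Perform up to $R=\lceil\kappa^4B^7\rceil$ *trials*. In each trial:
>    - Run the proposal. If it returns nothing, end the trial.
>    - If it returns $i$, toss a coin of bias $(\pi/512)/\sigma_i$, using Proposition 2.2.
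>    - On heads, **return** $i$.

**Theorem 3.1.** *On a good index, for every $y\in\mathbb R^n$, Algorithm 1 halts almost surely and returns $i$ with probability exactly $w_i/Z$.*

*Proof.* Fix any envelope. When $k=g$ we have $N(t/\kappa^2)\le B^{d'-3}$. This follows from (1) if $d'=d(t)+g$, and from $n\le B^{H-3}$ if $d'=H$. Keeping only the term $k=g$ in (2), Lemmas 3.2(b) and 3.3(a) give, for every $i$,

$$\sigma_i\ \ge\ \frac{2^{-g-1}B^{-g}}{64}\ =\ \frac{(2B)^{-g}}{128}\ \ge\ \frac{\pi}{128}.\tag{3}$$

So Proposition 2.2 applies however poor the envelope is, and

$$\Pr[\text{a trial returns }i]=\frac{w_i\sigma_i}{U}\cdot\frac{\pi}{512\,\sigma_i}=w_i\cdot\frac{\pi}{512\,U}.\tag{4}$$

The last factor does not depend on $i$. Summing over trials and envelopes shows that the algorithm returns $i$ with probability proportional to $w_i$. By Lemma 3.3(b), an epoch succeeds with positive probability. Epochs are independent and identically distributed, so the algorithm halts almost surely. ∎

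Different runs share only the fixed index. Each sample therefore has the correct law given all earlier ones, even when $\theta$ is chosen adaptively, as it is during learning.

#### 3.2.1 Runtime

**Theorem 3.2.** *On a good index, for every $y\in\mathbb R^n$, the expected number of calls made by Algorithm 1 is*

$$O\!\left(e^{5c}\,\frac{\log n}{\log\log n}\right).$$

*Its other work takes $e^{5c}\,\mathrm{polylog}\,n$ expected time.*

See the appendix for the proof. With search error $c$, the lazy Gumbel bound is $O(e^{c/2}\sqrt n)$. Our dependence on $c$ is worse, but our bound is asymptotically smaller for all $c\le(\ln n)/10$.

Theorem 3.2 transfers any MIPS result to exact sampling. Suppose that a structure with constant error on $m\le n$ vectors has query time at most $T$ and space at most $mS$. Then exact sampling takes $O(T\log n/\log\log n)+\mathrm{polylog}\,n$ expected time and $O(nS\log^3n)$ space.

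### 3.3 PARTITION FUNCTION AND EXPECTED VALUE ESTIMATION

The same index supports the other two inference tasks of Mussmann, Levy and Ermon. We record this as a by-product, and do not claim that the dependence on $\epsilon$ is optimal.

**Theorem 3.3.** *Let $\epsilon,\eta\in(0,1/2)$. On a good index, for every $y$, each of the following can be computed with probability at least $1-\eta$ using $O(e^{5c}\epsilon^{-2}\log(1/\eta)\log n/\log\log n)$ expected calls:*

*(a) an estimate of $Z$ with relative error at most $\epsilon$;*

*(b) an estimate of $\sum_if_iw_i/Z$ with additive error at most $\epsilon C$, for given values $|f_i|\le C$.*

The proof appears in the appendix.

## 4 LOWER BOUNDS

We consider black-box algorithms, which know the index and learn about $y$ only through calls. We give them a stronger oracle than Algorithm 1 uses. They may request the exact top $k$ states of any stored set at *cost* $k$, with ties broken by label. All three proofs are in the appendix.

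**Theorem 4.1.** *Let $2\le\Delta\le n$ and $1\le s\le n^{1/4}$. Suppose an algorithm uses an index of size at most $\Delta n$ and returns $s$ independent exact samples for every $y$. Then its expected cost is $\Omega(s\log n/\log\Delta)$ for some $y$.*

Thus, for exact search and an index of size $n\log^a n$ with any fixed $a\ge3$, the optimal cost of $s$ exact samples is

$$\Theta\!\left(s\,\frac{\log n}{\log\log n}\right).$$

Running Algorithm 1 afresh for each sample is optimal up to a constant factor.

For a single sample, neither a larger index nor approximation helps. The argument adapts the level constructions of Chewi et al. (2021) and Zharkov et al. (2026).

**Theorem 4.2.** *With any index, sampling within total variation distance $1/4$ for every $y$ has worst-case expected cost $\Omega(\log n/\log\log n)$.*

Finally, the lazy Gumbel bound cannot be improved without storing more sets.

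**Theorem 4.3.** *If the index consists of $[n]$ and the singletons, then sampling within total variation distance $1/4$ for every $y$ has worst-case expected cost $\Omega(\sqrt n)$.*

## 5 RELATED WORK

The closest work on sampling is that of Mussmann, Levy and Ermon (2017), whose $O(\sqrt n)$ method is still used as a subroutine (Haris et al., 2026). It replaced the stored noise of Mussmann and Ermon (2016), which made samples dependent. Afshani and Phillips (2019) obtain weighted range sampling from range maximum queries together with a sampler for nearly uniform weights. We need only the maximum queries.

The closest work on the access model concerns estimation. Mussmann et al. (2026) estimate sums from the top states of logarithmically many random levels. Zharkov et al. (2026) study attention with top-$k$ queries on subsets, and prove a retrieval lower bound of $\Omega(\min\{n,\log n/\log\log n+\epsilon^{-2}\})$ for signed sums. Other methods approximate such sums by exploiting geometry, through hashing (Charikar and Siminelakis, 2019; Charikar et al., 2020) or fixed dimension (Huang and Chen, 2026). Our focus is an exact output law for all scores, with no geometric assumption.

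Several ingredients are borrowed:

- Sampling from a random hash cell follows Bellare et al. (2000), who draw the hash function at query time.
- Estimating quantiles by medians of maxima over hash cells is due to Ermon et al. (2013).
- The auxiliary threshold is that of slice sampling (Neal, 2003).
- Expanders are known to allow the members of any small set to be assigned mostly private cells (see Buhrman et al., 2002). Lemma 3.2 computes a randomized assignment of this kind locally.

We believe the local contest of Lemma 3.2, the use of a test coin to secure (3) for every envelope, and Theorem 4.1 to be new.

## 6 CONCLUSION

With a polylogarithmic increase in storage, exact sampling from a log-linear model takes $\Theta(\log n/\log\log n)$ black-box searches, compared with $\Theta(\sqrt n)$ examined states for a single structure. Our index is built at random, and we give no efficient way to certify that it is good. Explicit indexes, practical constants and the best dependence on $c$ remain open.

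## 7 APPENDIX

We use two standard facts. First, if $m$ independent events each have probability at most $p$, then

$$\Pr[\text{at least half of them occur}]\le(4p)^{m/2}.\tag{5}$$

Second, suppose independent copies of a procedure are run, and the decision to start a copy depends only on the past. Then the expected total cost is the expected number of copies times the expected cost of one copy (Wald's identity).

### 7.1 THE INDEX

*Proof of Lemma 3.1.* Fix $d$. For (G1) it suffices to treat $|X|=B^{d+1}$. A fixed collection $Y$ of more than $DB^{d-1}$ buckets misses $X$ with probability at most $\exp(-|X||Y|/B^d)\le\exp(-DB^d)$. A union bound over $X$ and $Y$ gives failure probability at most

$$n^{B^{d+1}}2^{DB^d}e^{-DB^d}\le\exp\!\big(B^d(B\ln n-0.3D)\big)\le n^{-5}.$$

For (G2), fix $X$ with $1\le|X|=m\le B^{d-1}$ and reveal its $Dm$ prefixes one at a time. The sum in (G2) counts the prefixes that land in an already occupied bucket. Given the past, each does so with probability at most $1/B$. With $k=\lceil8Dm/B\rceil$, the count reaches $k$ with probability at most

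$$\binom{Dm}{k}B^{-k}\le(e/8)^k\le e^{-k}\le n^{-160m}.$$

Summing over $X$ gives at most $n^{-5}$. Summing both bounds over $d$ gives $2(H+1)n^{-5}\le1/n$. ∎

### 7.2 EXTRACTING A STATE

We prove Lemma 3.2. Fix $t$ and $d$. Buckets have depth $d$ unless stated otherwise. Let $V=\{j:w_j>t/\kappa\}$ and $m=|V|$.

**Listing a bucket.** Call a stored set *live* if its answer has weight greater than $t/\kappa$. To list a bucket $b$, call $\mathrm{Max}(b)$ and put $b$ on a stack if it is live.

To produce the next state, pop a set $A$ and output its answer $j$. Partition $A\setminus\{j\}$ according to the first digit at which a key differs from the key of $j$, and whether that digit is smaller or larger. This gives at most $2(H+L)$ stored sets. Call Max on each and push the live ones.

A set that is not live contains no weight above $t$. So the output is a fixed sequence $\mathrm{list}(b)$ with

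$$\{j\in b:w_j>t\}\subseteq\mathrm{list}(b)\subseteq b\cap V .$$

After the first call, each listed state costs $O(L)$ calls.

**The contest.** Each state will wait until it has outlasted its rivals in a typical bucket. Put $K=\lceil\log_2(32n)\rceil$ and $r_k=\lceil2\log_2(k+3)\rceil$. Since $r_K=O(\log\log n)$, we can choose $B_0$ so that $B\ge6144\,r_K$.

For $i\in V$ we define two mutually recursive procedures. Their duration is measured in *steps*, including the steps of nested procedures.

- $\mathrm{Scan}(i,b)$: for each $j\in\mathrm{list}(b)\setminus\{i\}$ in turn, spend one step fetching $j$ and then run a fresh copy of $\mathrm{Wait}(j)$. Spend one last step finding that the list has ended.
- $\mathrm{Wait}(i)$: proceed in stages $k=0,\dots,K$. Stage $k$ runs $r_k$ independent copies of $\mathrm{Scan}(i,b)$, each with its own uniformly random bucket $b\ni i$. Each copy gets exactly $2^k$ steps, being interrupted or padded with idle steps as needed. Halt after the first stage in which at least half of the scans were completed, or after stage $K$.

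A scan takes a step before it recurses, and Wait has a bounded number of steps, so both procedures are well defined. A step makes $O(L)$ calls.

Let $\tau_i$ be the duration of $\mathrm{Wait}(i)$ and put $a_i=1+\mathbb E\tau_i$. An uninterrupted scan of a uniformly random bucket $b\ni i$ has duration

$$X_i=1+\sum_{j\in\mathrm{list}(b)\setminus\{i\}}(1+\tau_j),$$

where the $\tau_j$ are independent. Each scan in stage $k$ is completed with probability $\Pr[X_i\le2^k]$.

**Lemma 7.1.** *If $m\le B^{d-1}$, then $\sum_{i\in V}a_i\le12m$.*

*Proof.* Let $x_i$ be the least integer with $\Pr[X_i>x_i]\le1/16$. By (5), a stage with $2^k\ge x_i$ fails to halt with probability at most $2^{-r_k}\le1/16$.

If $x_i=1$, then $\mathbb E\tau_i\le\sum_kr_k8^{-k}<5$, so $a_i\le6$.

If $x_i\ge2$, put $k_i=\lceil\log_2x_i\rceil$. Then

$$\mathbb E\tau_i\le r_K2^{k_i}\Big(2+\sum_{j\ge1}8^{-j}\Big)\le5r_Kx_i ,$$

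so $a_i\le12r_K(x_i-1)$. By the minimality of $x_i$, the event $X_i\ge x_i$ has probability more than $1/16$. On this event $X_i-1\ge a_i/(12r_K)$.

In both cases, therefore,

$$a_i\le6+192\,r_K\,\mathbb E\min\{a_i,X_i-1\}.\tag{6}$$

Write $a(b)=\sum_{j\in b\cap V}a_j$. Jensen's inequality, applied for each fixed $b$, gives

$$\mathbb E\min\{a_i,X_i-1\}\le\frac1D\sum_{b\ni i}\min\{a_i,\,a(b)-a_i\}.$$

Let $e(b)$ be $a(b)$ minus its largest term, with $e(b)=0$ if $b\cap V$ is empty. In the sum $\sum_{i\in b\cap V}\min\{a_i,a(b)-a_i\}$, a state with the largest $a_i$ contributes at most $e(b)$. The other states together also contribute at most $e(b)$. Applying (G2) to the sets $V_x=\{j\in V:a_j>x\}$ gives

$$\sum_be(b)=\int_0^\infty\sum_b(|b\cap V_x|-1)^+\,dx\le\frac{8D}{B}\sum_{j\in V}a_j .$$

Summing (6) over $V$ now yields

$$\sum_{i\in V}a_i\le6m+\frac{3072\,r_K}{B}\sum_{i\in V}a_i\le6m+\frac12\sum_{i\in V}a_i .$$

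The sum is finite, so the claim follows. ∎

**Lemma 7.2.** *If $m\le B^{d-1}$, then for every $i\in V$ and independent $X_i$ and $\tau_i$, we have $\Pr[X_i\le\tau_i]\ge1/32$.*

*Proof.* Let $z$ be the least integer with $\Pr[X_i\le z]\ge1/16$. Lemma 7.1 gives $\mathbb EX_i\le13n$, so $z\le26n\le2^K$ by Markov's inequality.

By (5), a stage with $2^k<z$ halts with probability at most $2^{-r_k}\le(k+3)^{-2}$. These bounds sum to less than $1/2$. So with probability at least $1/2$ a stage with $2^k\ge z$ is run, and then $\tau_i\ge z$. Independently, $X_i\le z$ with probability at least $1/16$. ∎

**An alarm.** If $m>B^{d-1}$, the contest may be long, so we add a way to stop it. Take a sequence of independent probes at depth $d-2$. Let $\Gamma$ be the first $k\ge1$ such that at least half of the first $k$ probes exceed $t/\kappa^2$, and let $\Gamma=\infty$ if there is no such $k$. The probes are made lazily, since deciding whether $\Gamma\le k$ takes at most $k$ calls.

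- If $N(t/\kappa^2)\le B^{d-3}$, a probe exceeds $t/\kappa^2$ with probability at most $1/B$. By (5), $\Pr[\Gamma<\infty]\le\sum_{k\ge1}(4/B)^{k/2}\le1/2$.
- If $m>B^{d-1}$, then by (G1) the probed bucket meets $V$ with probability at least $1-1/B$, in which case the probe exceeds $t/\kappa^2$. By (5), $\Pr[\Gamma>k]\le(4/B)^{k/2}$, so $\mathbb E\Gamma\le2$.

The second item and Lemma 7.1 show that, for every value of $m$,

$$\sum_{j\in V}\mathbb E\big[1+\min\{\tau_j,\Gamma\}\big]\le12m.\tag{7}$$

*Proof of Lemma 3.2.* $\mathrm{Pick}(t,d)$ lists a uniformly random bucket $b$. It runs $\mathrm{Wait}(j)$ independently for each $j\in\mathrm{list}(b)$, with one shared alarm, and gives up if any run reaches $\Gamma$ steps. Otherwise it returns the state $i\in\mathrm{list}(b)$, if there is one, such that $w_i>t$ and

$$1+\sum_{j\in\mathrm{list}(b)\setminus\{i\}}(1+\tau_j)\ \le\ \tau_i\ <\ \Gamma .\tag{8}$$

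Condition (8) makes $\tau_i$ the strict maximum. So at most one state satisfies it, and Pick does not give up when one does.

A state with $w_i>t$ appears in the list of every bucket containing it, and it lies in $b$ with probability $B^{-d}$. Hence Pick returns it with probability $v_i/B^d$, where

$$v_i=\Pr[X_i\le\tau_i<\Gamma]$$

and the three variables are independent.

$\mathrm{Coin}(i,t,d)$ runs $\mathrm{Wait}(i)$ with a fresh alarm, and reports tails if the run reaches $\Gamma$ steps. Otherwise it runs $\mathrm{Scan}(i,b)$ on a uniformly random $b\ni i$ for at most $\tau_i$ steps, and reports heads if the scan is completed. Its bias is $v_i$. This proves (a).

Under the hypothesis of (b), we have $m\le B^{d-1}$ and $\Pr[\Gamma=\infty]\ge1/2$. Lemma 7.2 then gives $v_i\ge1/64$.

For (c), Coin makes $O(L)(1+\min\{\tau_i,\Gamma\})$ calls. Pick makes at most $1+O(L)\sum_{j\in\mathrm{list}(b)}(1+\min\{\tau_j,\Gamma\})$ calls, and each $j\in V$ lies in $b$ with probability $B^{-d}$. Both bounds follow from (7). ∎

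### 7.3 THE ENVELOPE

Put $\delta=B^{-17}$, and note that $(4/B)^{69/2}\le\delta$.

**Lemma 7.3.** *Let $0\le d\le H$ and $x\ge0$.*

*(i) $\Pr[Q_d>x]\le\min\{1,(4N(x)/B^d)^2\}$. If $N(x)\le B^{d-1}$, then $\Pr[Q_d>x]\le\delta$.*

*(ii) $\Pr[N(\kappa Q_d)>B^{d+1}]\le\delta$.*

*Proof.* A probe exceeds $x$ with probability at most $N(x)/B^d$, so (i) follows from (5).

For (ii) we may assume $n>B^{d+1}$. Let $X$ consist of the $B^{d+1}$ heaviest states. If $N(\kappa Q_d)>B^{d+1}$, then every weight in $X$ exceeds $\kappa Q_d$, so every probe whose bucket meets $X$ exceeds $Q_d$. At least half of the probed buckets must then miss $X$. Apply (G1) and (5). ∎

*Proof of Lemma 3.3.* (a) Integrating (1) gives $Z\le B^gU$. The other two claims are trivial if $g=0$.

If $g\ge1$, some $\ell$ has $N(\kappa u_\ell)>B^{\ell+2+g}$. Since $n\le B^L$, this forces $\ell+2+g<L$. The $u_j$ are nonincreasing, so

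$$N(\kappa u_j)>B^{j+3}\qquad\text{for }j=\ell,\dots,\ell+g-1 .$$

For each of these $g$ indices, $Q'_{j+2}\le u_j$ implies $N(\kappa Q'_{j+2})>B^{j+3}$. By Lemma 7.3(ii) and independence, $\pi\le\delta^g$. Also $Q_j\le u_j$, so each of these indices is counted by $\Phi$.

(b) If $\Phi=0$, then $N(u_\ell)\le N(\kappa Q_\ell)\le B^{\ell+1}$ for all $\ell<L$. Lemma 7.3(i) gives $\pi\ge1-L\delta\ge1/2$.

Next, sum over the possible nonempty sets of indices counted by $\Phi$. By Lemma 7.3(ii), independence and $L\le B^8$,

$$\mathbb E[B^\Phi\mathbf 1\{\Phi\ge1\}]\le(1+B\delta)^L-1\le2B^{-8}.$$

(c) If $t<u_0$ and $d(t)=\ell+6$, then $\ell\ge1$ and $t<\kappa^3u_{\ell-1}$. Hence

$$U\le\kappa^3B^7\sum_{\ell<L}B^\ell u_\ell\le2\kappa^4B^7\sum_{j<L}B^jQ_j .$$

Apply Lemma 7.3(i) and split the sum at $B^j=4N(x)$. Each part is a geometric series with sum at most $8N(x)$, so $\sum_jB^j\Pr[Q_j>x]\le16N(x)$. Integrating over $x$ gives $\mathbb E\sum_jB^jQ_j\le16Z$. ∎

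### 7.4 RUNTIME

*Proof of Theorem 3.2.* Fix an envelope. Since $d'\ge d(t)$, Lemma 3.2(c) bounds the expected number of calls of a proposal by

$$1+\frac{O(L)}U\int_0^\infty N(t/\kappa)\,dt=1+O(\kappa LZ/U).$$

Let $c_i$ be the expected number of calls in one toss of the $\sigma_i$-coin. Exchanging the sum over $i$ with the integral over $t$, the same lemma gives

$$\sum_iw_ic_i\le O(L)\int_0^\infty N(t/\kappa)\,dt=O(\kappa LZ).$$

By (2) and Proposition 2.2, the acceptance step contributes

$$\sum_i\frac{w_i\sigma_i}U\cdot O(1/\sigma_i)\cdot(L+c_i)=O(\kappa LZ/U)\tag{9}$$

expected calls. A trial therefore costs $1+O(\kappa LZ/U)$ calls in expectation.

Now consider an epoch. Drawing the envelope takes $O(L)$ calls.

- If $\Phi=0$, then by (4) each trial succeeds with probability at least $Z/(1024U)$. The expected number of trials is at most $\min\{R,1024U/Z\}$, and their expected cost is at most $R+O(\kappa L)$.
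- If $\Phi\ge1$, then $Z/U\le B^\Phi$, and the trials cost at most $R+O(R\kappa LB^\Phi)$ in expectation.

By Lemma 3.3(b) and $B^7=O(L)$, the expected cost of an epoch is

$$O(R+\kappa L+R\kappa LB^{-8})=O(\kappa^5L).$$

By Lemma 3.3(b,c) and Markov's inequality, with probability at least $1/2$ we have both $\Phi=0$ and $U\le128\kappa^4B^7Z$. Each trial then succeeds with probability at least $2^{-17}/R$. So an epoch succeeds with probability bounded below by an absolute constant, and the expected number of epochs is $O(1)$.

The same estimates bound the expected number of trials, tosses and contest steps. Interruptions are handled with one step counter and a stack of deadlines. Stored sets are located in a search tree, and the density of $t$ has at most $L$ constant pieces. The overhead is thus $\mathrm{polylog}\,n$, amortized, per call, trial, toss or step. ∎

### 7.5 PARTITION FUNCTION AND EXPECTATION ESTIMATES

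*Proof of Theorem 3.3.* For (b), average $f_i$ over $\lceil2\epsilon^{-2}\ln(2/\eta)\rceil$ exact samples and apply Hoeffding's inequality.

For (a), draw an envelope and run proposals until $m=\lceil C_0/\epsilon^2\rceil$ of them have returned a state, where $C_0$ is a large constant. Let $T$ be the number of proposals. For each returned state $i$, toss the $\sigma_i$-coin until it shows heads. Let $G$ be the total number of these tosses, and output $\hat Z=UG/T$.

With probability at least $0.95$, we have $\Phi=0$ and $U\le1000\kappa^4B^7Z$. Fix such an envelope. Then $\sigma_i\ge1/128$ by (3), and a proposal returns a state with probability $q\in[Z/(128U),\,Z/U]$.

The variable $T$ is a sum of $m$ independent geometric variables of mean $1/q$. The variable $G$ is a sum of $m$ independent variables, each of mean $Z/(Uq)\ge1$ and second moment at most $2\cdot128^2$. By Chebyshev's inequality, with probability at least $0.95$ both sums are within a factor $1\pm\epsilon/3$ of their means. In that case $|\hat Z-Z|\le\epsilon Z$.

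As in (9), the expected cost is $O(L)+(m/q)(1+O(\kappa LZ/U))=O(\kappa^4mL)$. Abort the run, with output $0$, if it exceeds $20$ times this bound. A run is then correct with probability at least $0.85$. Return the median of $O(\log(1/\eta))$ independent runs. ∎

### 7.6 LOWER BOUNDS

*Proof of Theorem 4.1.* We first choose a nonempty set $M$ with $|M|\le2\sqrt n$ and

$$|A|\le24\,(|A\cap M|+1)\sqrt n\ln n\qquad\text{for all }A\in\mathcal F.\tag{10}$$

To see that one exists, include each state independently with probability $n^{-1/2}$. By the Chernoff bound, a set with $|A|\ge24\sqrt n\ln n$ has $|A\cap M|<|A|/(2\sqrt n)$ with probability at most $n^{-3}$. There are at most $n^2$ stored sets, and $1\le|M|\le2\sqrt n$ with probability $1-o(1)$.

Let $w$ equal $1$ on $M$ and $n^{-2}$ elsewhere, and let $q$ be the expected cost on $w$. We may assume $q\le\sqrt n/(400\ln n)$, since otherwise the claim follows from $s\le n^{1/4}$.

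Call a random seed *short* if its run on $w$ costs at most $2q$ and all $s$ outputs lie in $M$. The outputs all lie in $M$ with probability at least $1-s/n\ge3/4$. So, by Markov's inequality, a seed is short with probability at least $1/4$.

Say that a run *exhausts* $A$ if a call on $A$ returns a state outside $M$. Such a call costs at least $|A\cap M|+1$. The run of a short seed therefore exhausts at most $2q$ sets. By (10), their total size is at most $48q\sqrt n\ln n\le n/8$.

Now mark each stored set independently with probability $\gamma=1/(8\Delta)$. Let $Y$ be the set of states that lie neither in $M$ nor in any marked set. Obtain $w^Y$ from $w$ by raising the weights on $Y$ to $1/2$.

Fix a short seed. With probability at least $\gamma^{2q}$, all the sets it exhausts are marked. In that case its run on $w^Y$ is identical to its run on $w$. Indeed, weights in marked sets are unchanged, and so are answers that consist only of states of $M$.

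Independently, the other marked sets have total size at most $n/4$ with probability at least $1/2$, because their expected total size is at most $n/8$. When both events occur, $|Y|\ge n-n/8-n/4-2\sqrt n\ge n/2$.

Averaging over seeds and markings, there is a fixed $Y$ with $|Y|\ge n/2$ such that, on $w^Y$, all outputs lie in $M$ with probability at least $\gamma^{2q}/8$. By exactness and independence, this probability is at most $(2\sqrt n/(n/4))^s=(8/\sqrt n)^s$. Thus

$$2q\ln(8\Delta)+\ln8\ \ge\ s\ln(\sqrt n/8),$$

which gives $q=\Omega(s\log n/\log\Delta)$. ∎

*Proof of Theorem 4.2.* Let $b=18\lceil\ln n\rceil$ and $m=\lfloor\log_bn\rfloor-1$. For $j=1,\dots,m$, form a class of $b^j$ states of weight $b^{-j}$. Give all remaining states weight $1/n$. Each class has probability at most $1/m$.

Multiplying the weights of class $j$ by $b/2$ preserves the order of all states. It raises the probability of that class to at least $(b/2)/(b/2+m)\ge0.9$. So the probability that the algorithm outputs a state of class $j$ must differ by at least $0.4-1/m$ between the two inputs.

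With a common seed, the two runs agree until a call returns a state of class $j$. On the original input, this must therefore happen with probability at least $0.4-1/m$. Summing over $j$ shows that the expected cost is at least $0.4m-1$. ∎

*Proof of Theorem 4.3.* Let $m=\lfloor\sqrt n\rfloor$. Give weight $2$ to states $1,\dots,m$, weight $1$ to a uniformly random set $X$ of $2m$ other states, and weight $n^{-2}$ to the rest. The set $X$ has probability at least $0.49$, so the algorithm must output a state of $X$ with probability at least $0.24$.

Suppose the expected cost is always at most $m/1000$. Then the cost exceeds $m/100$ with probability at most $0.1$. Within that budget, calls on $[n]$ reveal nothing about $X$. So, until it queries a singleton in $X$, the run coincides with the run for $X=\emptyset$.

That run, cut off at cost $m/100$, queries or outputs at most $m/100+1$ individual states. Each lies in $X$ with probability at most $2m/(n-m)$. The output therefore lies in $X$ with probability at most $0.12+o(1)$, a contradiction. ∎
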